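\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Two thresholds for the automatic structure function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $h_x$ be the structure function of a binary word $x$ of length $n$ for nondeterministic automatic complexity. For random $x$ and large $q$, we show that $n-h_x(q)$ has order $q^2/\log q$ when $q\le\log_2\log_2 n-1$, and order $q^2$ when $(1+\eps)\log_2\log_2 n\le q\le\sqrt{n/\log_2 n}$. For the worst word $x$, the quadratic regime begins at $q=\Theta(\sqrt{\log n})$.
\end{abstract}

\section{Introduction}

The automatic complexity of a word, studied by Shallit and Wang \cite{SW} and in the nondeterministic case by Hyde and Kjos-Hanssen \cite{HK}, is the number of states needed to single it out among the words of its length. Following a suggestion of Vereshchagin, Kjos-Hanssen \cite{KH} considered automata that only confine the word to a small set. We write $\Sigma=\{0,1\}$ and $\log=\log_2$.

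\begin{df}[\cite{KH}]
For $x\in\Sigma^n$, let $h_x(q)$ be the least integer $m$ such that some nondeterministic finite automaton (NFA) with $q$ states accepts $x$ and accepts at most $2^m$ words of length $n$.
\end{df}

We call $\sigma_x(q)=n-h_x(q)$ the \emph{saving}. Spelling out a prefix of $x$ gives the following bound.

\begin{thm}[Kjos-Hanssen \cite{KH}]\label{linear}
For $x\in\Sigma^n$ and $q\le n+1$ we have $\sigma_x(q)\ge q-1$.
\end{thm}

This is the branch $1-p$ of the main bound in \cite{KH}. It has the feature that the length of the word plays no role. We ask:
\begin{quote}
How many bits can $q$ states save, and does the answer depend on how long the word is?
\end{quote}
It does. On a random word the saving has order $q^2$ from $n\approx q^2\log q$ until $n$ is doubly exponential in $q$. At $n=2^{2^{(1+o(1))q}}$ it falls to order $q^2/\log q$, and it stays there for all larger $n$. Section \ref{results} has the precise statements.

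\paragraph{Earlier work.}
Kjos-Hanssen showed that two states always save two bits \cite{Few}, and that almost all words have nondeterministic automatic complexity $(\frac12-o(1))n$ \cite{Inc}. The latter paper points out that the distribution of $h_x$ for random $x$ is needed in order to judge whether an automaton explains a word unusually well. We know of no earlier determination of the order of the saving in the ranges considered here.

Several of our tools are borrowed. Storing about $q^2$ bits between two trees is a construction of Gruber and Holzer \cite{GH}, which was used in \cite{VC} to bound VC dimensions. An NFA that guesses an error in a counter goes back to Meyer and Stockmeyer \cite{MS}. Kao, Rampersad and Shallit \cite{KRS} showed that the shortest word labeling no walk in an NFA can be exponentially long. Our second moment argument is modeled on the one for small subgraphs of random graphs \cite[Chapter 3]{JLR}.

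\section{Basic properties}

\begin{rem}
Throughout, $q$ is sufficiently large. \emph{With high probability} means with probability tending to $1$ as $q\to\infty$, uniformly for $n$ in the stated range. We use empty transitions freely, since they can be removed without adding states. A \emph{component} is a strongly connected component.
\end{rem}

\begin{df}
For a set $A$ of words, $\mu(A)$ is the probability that a uniformly random infinite word has a prefix in $A$. The \emph{weight} of $A$ is $w(A)=\sum_{a\in A}2^{-|a|}\ge\mu(A)$.
\end{df}

\begin{lem}\label{count}
With high probability, a random $x\in\Sigma^n$ has $\sigma_x(q)\le3q^2$.
\end{lem}
\begin{proof}
There are at most $2^{2q^2+2q}$ automata. Those accepting at most $2^{n-3q^2}$ words of length $n$ together cover at most a fraction $2^{2q-q^2}$ of $\Sigma^n$.
\end{proof}

\begin{lem}[cf.\ \cite{GH}]\label{table}
Every subset of $\Sigma^{2\ell}$ is the language of an NFA with at most $4\cdot2^\ell$ states.
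\end{lem}
\begin{proof}
Read the first half of the word going down one binary tree, and the second half going up another. Join two leaves when the corresponding word is in the set.
\end{proof}

\begin{lem}\label{delim}
Let $\alpha,\omega\in\Sigma^F$, possibly equal, be such that no nonempty proper suffix of either is a prefix of either. Let $Y$ be the set of words containing neither $\alpha$ nor $\omega$, and let $W\subseteq Y\cap\Sigma^{L-2F}$. Suppose that $Y\setminus W$ has an $m$-state NFA, that $n\ge10L$, and that $x\in\Sigma^n$ contains no word of $\alpha W\omega$. Then
\[
\sigma_x(m+O(F))\ge \tfrac15\, n|W|2^{-L}-1.
\]
\end{lem}
\begin{proof}
Distinct occurrences of $\alpha$ and $\omega$ are disjoint. Hence every word is uniquely a sequence of words of $Y$ separated by copies of $\alpha$ and $\omega$. An NFA can guess this factorization. It uses the given NFA for the pieces that lie between an $\alpha$ and an $\omega$, and string matching automata with $O(F)$ states for the other pieces. It accepts exactly the words that avoid $\alpha W\omega$.

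Two occurrences of words of $\alpha W\omega$ share either $0$ or $F$ letters. So in a block of length $2L$, occurrences at the first $L-F\ge L/2$ positions exclude one another. The accepted fraction of $\Sigma^n$ is therefore at most $(1-\frac12L|W|2^{-L})^{\lfloor n/2L\rfloor}$.
\end{proof}

\section{The structure function for few states}\label{results}

\begin{thm}[Main Theorem]\label{main}
Fix $\eps>0$. With high probability, a uniformly random $x\in\Sigma^n$ satisfies
\[
h_x(q)=
\begin{cases}
n-\Theta(q^2/\log q), & q\le\log\log n-1,\\
n-\Theta(q^2), & (1+\eps)\log\log n\le q\le\sqrt{n/\log n}.
\end{cases}
\]
The implied constants are absolute in the first case and depend only on $\eps$ in the second.
\end{thm}

The upper envelope in \cite{KH} concerns the maximum over all words of length $n$. For this maximum the threshold lies elsewhere.

\begin{thm}\label{worst}
There is a constant $C$ such that, for large $q$,
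\begin{align*}
\max_{|x|=n}h_x(q)&\ge n-O(q^2/\log q) &&\text{if } q\le\sqrt{(\log n)/30},\\
\max_{|x|=n}h_x(q)&= n-\Theta(q^2) &&\text{if } C\sqrt{\log n}\le q\le\sqrt{n/\log n}.
\end{align*}
\end{thm}

Above either threshold, an automaton can forbid about $q^2$ words of length about $\log n$ that happen to be missing from $x$. Below the threshold, the walk of $x$ must pass through a component that reads every word. What remains to be exploited is the exact length $n$: the walk has to enter and leave that component at suitable times modulo its period. We shall see that this is worth $q^2/\log q$ bits, up to a constant factor.

We do not determine the leading constants, the behavior between the two ranges of Theorem \ref{main}, or the order of the worst-case saving below the threshold of Theorem \ref{worst}.

\section{Proof of Theorems \ref{main} and \ref{worst}}

\subsection{Quadratic savings}

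\begin{lem}\label{every}
There is a constant $C$ such that if $C\sqrt{\log n}\le q\le\sqrt{n/\log n}$, then $\sigma_x(q)=\Omega(q^2)$ for every $x\in\Sigma^n$.
\end{lem}
\begin{proof}
Choose $\ell$ with $q/16<2^\ell\le q/8$.

Suppose first that $q\ge\log^2n$. Cut $x$ into $m$ blocks of length $\lceil\log n\rceil$ and a shorter remainder. Choose the integer $a$ with $4^\ell/4<m2^{-a}\le4^\ell/2$. Then $a\ge1$ and $a+2\ell\le\log n$. Some $u\in\Sigma^a$ begins at most $m2^{-a}$ blocks. So for at least half of the $z\in\Sigma^{2\ell}$, no block begins with $uz$. By Lemma \ref{table}, we can forbid these beginnings in every block with $4\cdot2^\ell+O(\log n)\le q$ states. The accepted fraction is at most $(1-2^{-a-1})^m\le\exp(-4^\ell/8)$.

Now suppose that $q<\log^2n$. Put
\[
L=\lceil\log n\rceil+23,\qquad p=\lceil\sqrt L\,\rceil,\qquad \lambda=L-14p-2\ell.
\]
Note that $2\ell\le p/2$. Choose $\alpha,\omega\in0^5\Sigma^{7p-10}1^5$ and $u\in\Sigma^\lambda$ independently at random.

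Cut $\alpha$ and $\omega$ into $14$ words of length $p$, and let $Y'$ be the set of words containing none of these. Let $c$ be the least even number with $2^c\ge2^{12}p^2$. For $m\in\{p,p+1\}$, let $B_m$ consist of the words of length $m$ whose first $c$ letters are not a factor of $\alpha$ or $\omega$, and let $\bar B_m=\Sigma^m\setminus B_m$. All these sets have NFAs with $O(p)$ states, by string matching or Lemma \ref{table}. Call a word \emph{clean} if it lies in both $B_p^*\Sigma^{<p}$ and $\Sigma^{\le p}B_{p+1}^*$.

We can fix $\alpha,u,\omega$ with all of the following properties.
\begin{itemize}
\item The overlap condition of Lemma \ref{delim} holds. A given overlap of length $i$ is impossible for $i<10$, has probability $2^{-i}$ for $10\le i\le3p$, and has probability $O(2^{-i})$ beyond that. So this fails with probability less than $0.01$.
\item The word $u$ is clean. This fails with probability at most $2p\cdot14p\,2^{-c}<0.01$.
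\item The word $u$ shares no factor of length $\lceil p/2\rceil$ with $\alpha$ or $\omega$, and hence $\Sigma^{2\ell}u\subseteq Y'$. This fails with probability $o(1)$.
\item The set $Z$ of those $z\in\Sigma^{2\ell}$ for which $\alpha zu\omega$ is absent from $x$ has at least $4^\ell/2$ elements. The expected total number of occurrences is at most $n2^{20+2\ell-L}\le4^\ell/8$, so this fails with probability at most $1/4$.
\end{itemize}

Let $R$ be the union of the following sets, where $0\le i<p$, $0\le j\le p$ and $a\in\Sigma$:
\begin{enumerate}
\item $B_p^*\bar B_pY'$ and $Y'\bar B_{p+1}B_{p+1}^*$;
\item $B_p^*\Sigma^i$ for $i\not\equiv\lambda\pmod p$, and $\Sigma^jB_{p+1}^*$ for $j\not\equiv\lambda\pmod{p+1}$;
\item those sets $B_p^*\Sigma^ia\Sigma^jB_{p+1}^*$ that do not contain $u$.
\end{enumerate}
Then $u\notin R$. Also $R$ has an NFA with $O(p)$ states, since each triple $(i,a,j)$ needs only a transition between two shared paths.

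Every $v\in Y'\setminus\{u\}$ lies in $R$. Indeed, by (1) and (2) we may assume that $v$ is clean and $|v|\equiv\lambda\pmod{p(p+1)}$. Then $(i,j)$ determines the position of $a$ modulo $p(p+1)$, in the same way for $u$ and $v$. Apply (3) at a position where they differ if $|v|=\lambda$, and at position $\lambda+1$ otherwise.

No word of $Y'$ or $B_m^*$ shares a factor of length $2p$ with $\alpha$ or $\omega$. So no word of $R$ shares one longer than $6p$. With $Y$ as in Lemma \ref{delim}, it follows that
\[
Y\setminus Zu=(Y\setminus Y')\cup\Sigma^{<2\ell}\cup(\Sigma^{2\ell}\setminus Z)Y'\cup\Sigma^{2\ell}R.
\]
This has an NFA with $4\cdot2^\ell+O(p)$ states; for $Y\setminus Y'$ we match all $16$ patterns with one automaton. If $C$ is large enough, Lemma \ref{delim} gives $\sigma_x(q)=\Omega(4^\ell)$.
\end{proof}

For a random word, one fixed $u$ will do. We can therefore choose a $u$ that is much cheaper to check.

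\begin{lem}\label{counter}
Fix $\eps>0$. If $(1+\eps)\log\log n\le q\le\log n$, then with high probability $\sigma_x(q)=\Omega(q^2)$.
\end{lem}
\begin{proof}
Constants may depend on $\eps$. Fix an even $r$ such that $\beta=\binom r{r/2}-1$ satisfies $r/\log\beta\le1+\eps/2$. A \emph{digit} is a word of length $r$ with $r/2$ ones. One digit is called $\#$, and the others are the \emph{numerals} $0,\dots,\beta-1$. Let $k=\lceil\log_\beta\log n\rceil$, and write $[a]$ for $a$ in $k$ numerals, least significant first. Put
\[
u=\#^j\,[a]\,\#\,[a+1]\,\#\cdots[\beta^k-1]\,\#,\qquad 1\le j\le k+1.
\]
Let $F=3\lceil\sqrt k\,\rceil$, let $\alpha=\omega$ be the binary word $0^{F-1}1$, and let $Y$ be as in Lemma \ref{delim}. Let $Z_0$ be the set of strings of $2\ell$ numerals, where $\beta^\ell=\Theta(q)$ is a sufficiently small multiple of $q$. Choose $j$ and $a$ so that the words of $\alpha Z_0u\omega$ have length $L\in[\log n+2,\log n+2+r]$.

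The number $X$ of their occurrences in $x$ has mean at most $|Z_0|/4$. Two occurrences share at most $F$ letters, so the variance is at most $\mathbb EX+o(1)$. With high probability, then, the set $Z$ of those $z\in Z_0$ for which $\alpha zu\omega$ is absent from $x$ has at least $|Z_0|/2$ elements. By Lemma \ref{delim}, it suffices to accept $Y\setminus Zu$ with $rk+O(\beta^\ell)+o(q)$ states.

Call a word \emph{well formed} if it is $zv$, where $z\in Z_0$ and $v$ is a digit string that begins with $\#$ and ends with its first factor of the form $\#(\beta-1)^+\#$. The words of $Y$ that are not well formed need $O(\ell F)=o(q)$ states. The digit strings that begin with an element of $Z_0\setminus Z$ need $O(\beta^\ell)$ states, as in Lemma \ref{table}. It remains to accept the well formed $zv$ with $v\ne u$, while accepting nothing in $Z_0u$ and nothing outside $Y$.

A deterministic controller with $O(\ell)$ states reads digits and makes predictions.
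\begin{itemize}
\item After $z$, it predicts the first $j+1$ digits of $u$.
\item After the first numeral of $v$, it predicts the next $k$ digits of $u$.
\item From that numeral on, after each digit it predicts the digit $k+1$ places later. The prediction is $\#$ after $\#$, and otherwise the numeral plus the carry, modulo $\beta$. The carry is $1$ exactly when all earlier numerals since the last $\#$ equal $\beta-1$.
\end{itemize}
Ignore predictions beyond the end of the word. By induction on position, a well formed $zv$ fulfills all the others if and only if $v=u$.

All digits have equally many ones. So a prediction fails exactly when a letter $1$ appears where a $0$ was predicted. The NFA guesses such a place and jumps from the controller into a single path of $r(k+2)$ states that counts down to it. There it must read a $1$, followed by a word of $Y$.

Finally, after every $\lceil\sqrt k\,\rceil$ steps of the path, mark a window of $r+1$ steps. Double the states of the window so that a walk crossing all of it must read a $1$ in it. This costs $O(\sqrt k)$ states in total. It does not affect digit strings, which never contain $r+1$ consecutive zeros, and it ensures that every accepted word is in $Y$.
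\end{proof}

\subsection{Savings on arbitrarily long words}

We shall use the length of the input to force an automaton through about $q/\log q$ unlikely events, each of probability $2^{-\Omega(q)}$. The word $x$ will be able to wait for these events, because a table has been filled in for its benefit. Although each wait is exponentially long, it will use only $O(q)$ entries of the table on average.

\begin{lem}\label{ladder}
If $n\ge2^q$, then with high probability $\sigma_x(q)=\Omega(q^2/\log q)$.
\end{lem}
\begin{proof}
Let $2^k=\Theta(q)$ be a sufficiently small multiple of $q$, and let $\pi=\lceil2^k/k\rceil$. For $0\le j\le k$ put
\begin{gather*}
p_j=2^j+3j-1,\qquad \Delta_j=2^j+3,\\
e_0=1,\qquad e_{j+1}=e_j+\Delta_j+j+6,\qquad d_j=e_j+\Delta_j+2j+8.
\end{gather*}
Thus $p_0=0$, $p_{j+1}=p_j+\Delta_j$ and $p_j<e_j<d_j=O(2^j)$. Let $\lambda_j$ be the least multiple of $\pi$ that is at least $d_j$. Write $Z_j(r)=0^r\Sigma^{\lambda_j-r}$, and define
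\[
U_j=Z_j(p_j)\,\bigl(\Sigma^{\lambda_j}\setminus Z_j(d_j)\bigr)^*\,Z_j(e_j),
\qquad U=\bigcup_{j<k}U_j,\qquad V=Z_k(p_k)\Sigma.
\]
We have $w(U_j)=2^{-p_j+d_j-e_j}=2^{12-j}$, so $w(U)\le2^{13}$. Also $w(V)=2^{-p_k}$.

Let $\Phi=\Sigma^\pi$. Let $T\subseteq\Phi$ be a set whose membership depends only on the first $2k$ letters and which has $w(T)\le2^{-14}$. Choose $0\le r<\pi$ with $r\equiv n+1\pmod\pi$, and consider the language
\begin{equation}\label{lang}
\bigl(T(U\cup V)\bigr)^*\,\Sigma^r\,\Phi^*.
\end{equation}
By Lemma \ref{table}, it has an NFA with $O(2^k+\sum_j\lambda_j)=O(2^k+k\pi)\le q$ states.

Lengths in $T$ and $U$ are divisible by $\pi$, and lengths in $V$ are $1$ modulo $\pi$. So an accepted word of length $n$ uses $V$ a number of times congruent to $-1$, and hence at least $\pi-1$ times. Since $w((TU)^*)\le2$, the accepted fraction of $\Sigma^n$ is at most
\[
w\bigl((TU)^*TV\bigr)^{\pi-1}\le2^{-p_k(\pi-1)}=2^{-\Omega(q^2/\log q)}.
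\]
It remains to choose $T$ so that $x$ is accepted.

A \emph{route with $m$ calls} is a word of $\Phi(U\Phi)^{m-1}$, the calls being its $m$ factors from $\Phi$. We construct prefix-free sets $P_0,\dots,P_k$ such that
\begin{enumerate}
\item[(a)] each word of $P_j$ is a route with $2^j$ calls followed by $0^{p_j}$;
\item[(b)] each word of $P_j$ has length at most $(2^{e_j}-1)\lambda_j$;
\item[(c)] $\mu(P_j)\ge\frac12+2^{-j-1}$.
\end{enumerate}
Take $P_0=\Phi$.

\emph{Stage $j$} starts when a word of $P_j$ has been read. Read $\lambda_j-p_j$ more letters, which completes a word of $Z_j(p_j)$, and divide the remaining input into blocks of length $\lambda_j$. A \emph{trial} consists of reading blocks until one lies in $Z_j(e_j)$, and then reading $2^{e_j}$ further blocks. It succeeds if these further blocks begin with a word of $P_j0^{\Delta_j}$. By (b), such a word fits.

On random input, successive trials are independent. Each takes $2^{e_j+1}$ blocks on average, and succeeds with probability at least $2^{-\Delta_j-1}$. By Wald's identity, the expected number of blocks up to the first success is at most $2^{e_j+\Delta_j+2}$. Put $m_j=2^{e_j+\Delta_j+j+5}$. The probability of no success within $m_j$ blocks is at most $2^{-j-3}$. So is the probability that one of the first $m_j$ blocks lies in $Z_j(d_j)$.

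The stage succeeds at the moment when a trial completes a word of $P_j0^{\Delta_j}$, provided that this happens within $m_j$ blocks and that no block in $Z_j(d_j)$ has been completed before. Let $P_{j+1}$ consist of the entire inputs read up to such a moment. This set is prefix-free. Each of its words consists of a route with $2^j$ calls, a word of $U_j$, another route with $2^j$ calls, and $0^{p_{j+1}}$. The unsuccessful trials lie inside the word of $U_j$ and need no calls. This proves (a). Property (b) follows from $2^{e_j}+m_j<2m_j=2^{e_{j+1}}$, and (c) from the two probability bounds.

An \emph{attempt} reads a word of $P_0$ and then runs stages $0,\dots,k-1$. If all succeed, it reads on until the final $0^{p_k}$ has been completed to a word of $V$. If stage $j$ fails, the attempt ends with the first block of that stage lying in $Z_j(d_j)$. This completes a word of $U_j$, because $Z_j(d_j)\subseteq Z_j(e_j)$. In both cases the attempt ends at a stopping time and makes at most $2^k$ calls. It succeeds with probability at least $1/2$, and its expected length is $2^{O(2^k)}\le2^{q/2}$.

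Run attempts one after another on $x$. With high probability, $4\pi$ attempts fit into $x$ and at least $\pi-1$ of them succeed. Stop after success number $\pi-1$. Let $T$ consist of the words of $\Phi$ that agree in their first $2k$ letters with one of the calls made. Then $w(T)\le4\pi2^k/4^k\le2^{-14}$ for large $k$, and $x$ belongs to the language \eqref{lang}.
\end{proof}

\subsection{No larger saving is possible}

The construction above doubles the number of calls with each new loop $U_j$. The next proof shows that, roughly, nothing better than doubling is possible.

\begin{lem}\label{prefix}
Let $Q=2^{2q^2}$. With high probability, a random $\xi\in\Sigma^Q$ has the following property. Let $x$ be any word beginning with $\xi$, let $\gamma$ be a walk labeled by a prefix of $x$ in an NFA with at most $q$ states, and let $1\le\pi\le q$. Let $A$ be the set of labels of walks that have the same endpoints as $\gamma$ and whose length is at most $2^{3q^2}$ and congruent to $|\gamma|$ modulo $\pi$. Then $\mu(A)\ge2^{-240q^2/\log q}$.
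\end{lem}
\begin{proof}
Delete the states and transitions that $\gamma$ does not use. Put $K=\frac1{10}\log q$, and let $E(u,v,\ell)$ be the set of labels of walks of length $\ell$ from $u$ to $v$. We impose conditions on $\xi$ in Steps 3 and 5. Neither condition depends on the automaton or on $\gamma$.

\medskip\noindent\emph{Step 1: many lengths give a short word.}
Suppose that for some $u,v$ in one component, more than $K$ integers $\ell\le2q$ are lengths of walks from $u$ to $v$. Let $R\subseteq\mathbb Z_\pi$ be the set of residues of lengths of closed walks at $u$ with at most $3q$ steps. Then $0\in R$ and $|R|\ge K\pi/(3q)$.

Let $H$ be the subgroup generated by $R$. Olson's theorem \cite{Olson} says that $|X+R|\ge\min(|H|,|X|+|R|/2)$ for nonempty $X\subseteq H$. So every element of $H$ is a sum of at most $2|H|/|R|\le6q/K$ elements of $R$.

Shorten the parts of $\gamma$ before and after a visit to $u$, preserving their lengths in $\mathbb Z_\pi/H$. Each part then has at most $q\pi/|H|\le3q^2/K$ steps. Correct the residue by inserting closed walks at $u$. This gives a word of $A$ of length at most $24q^2/K$, and we are done.

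From now on we assume that there are no such $u,v$. We shall prove the stronger bound $\mu(A)\ge2^{-O(q^{1.8})}$.

\medskip\noindent\emph{Step 2: a few states meet all cycles.}
For $u$ in a component $C$, let $X_\ell(u)$ be the set of states of $C$ reachable from $u$ in exactly $\ell$ steps. By our assumption,
\begin{equation}\label{thin}
\sum_{\ell\le2q}|X_\ell(u)|\le K|C|.
\end{equation}
In each component choose a state $u$ and an $\ell\in(q,2q]$ with $|X_\ell(u)|\le K|C|/q$. The set $X_\ell(u)$ meets every cycle of $C$, since we can walk to the cycle and go around it until time $\ell$. Call the states in the chosen sets \emph{hubs}. There are at most $K$ hubs, and every cycle contains one.

\medskip\noindent\emph{Step 3: if $\xi$ can wait, so can other words.}
Call $\ell\le Q$ \emph{good} for a hub $s$ if $\pi$ divides $\ell$ and $\mu(E(s,s,\ell))\ge q^{-7}$. Let $g(s)$ be the number of good lengths. Since $0$ is good, $g(s)\ge1$. We claim:
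\begin{quote}
$(*)$ Any stretch of $T\ge q^{17}$ steps among the first $Q$ steps of $\gamma$ has in its interior a hub $s$ with $g(s)\ge T/q^{17}$.
\end{quote}

Our first condition on $\xi$ is as follows. Take any NFA with at most $q$ states, any $s$ and $\ell\ge1$ with $\mu(E(s,s,\ell))<q^{-7}$, any factor of $\xi$ of length $T\ge q^{10}\ell$, and any residue class modulo $\ell$. Then fewer than $q^{-6}T/(16\ell)$ occurrences of words of $E(s,s,\ell)$ in the factor start in that class. There are $2^{O(q^2)}$ choices. Each concerns at most $T/\ell$ disjoint blocks, and so fails with probability at most $(16e/q)^{q^4/16}$. Hence the condition holds with high probability.

Any $q+1$ consecutive states of the stretch include a hub. So some hub $s$ has at least $T/q^3$ interior visits at times that are congruent modulo $\pi$. Cut the stretch into intervals of length $\Lambda=\lfloor T/q^{10}\rfloor$. By convexity, at least $q^{-6}T\Lambda/8$ pairs of these visits are less than $\Lambda$ apart. Each distance occurs at most $T$ times, so at least $q^{-6}\Lambda/16\ge T/q^{17}$ distances $\ell$ occur at least $q^{-6}T/16$ times each. For such an $\ell$, at least $q^{-6}T/(16\ell)$ of the pairs start in one residue class modulo $\ell$. Thus $\ell$ is good, which proves $(*)$.

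If $|\gamma|\le Q$, let $\gamma'=\gamma$. Otherwise, by $(*)$, the first $Q$ steps visit a hub $s^*$ with $g(s^*)\ge2^{q^2}$. In that case let $\gamma'$ be the part of $\gamma$ up to this visit.

\medskip\noindent\emph{Step 4: cutting the walk.}
Order the hubs so that $g(s_1)\ge g(s_2)\ge\cdots$. We divide $\gamma'$ into \emph{pieces} and \emph{skipped loops}, starting with a single piece. In round $i$, cut every piece at its interior visits to $s_i$. A piece that is cut yields two end pieces and some closed walks at $s_i$.

Any $\pi$ integers have a nonempty subfamily with sum divisible by $\pi$. So among all the closed walks produced in this round, we can skip a family of total length divisible by $\pi$ and leave fewer than $\pi$. Those that are left become pieces. Merge adjacent skipped walks into single loops. Each such loop lies within an earlier piece whose interior avoids $s_1,\dots,s_{i-1}$. By $(*)$, its length is at most $q^{17}g(s_i)$.

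A round turns $N$ pieces into at most $2N+\pi-1$, so we end with at most $2^K\pi\le q^{1.1}$ pieces. Their interiors contain no hubs, so each has length at most $2q$. Finally, make each transition between different components a piece by itself. There are now $N\le3q^{1.1}$ pieces. Their total length is congruent to $|\gamma'|$, and consecutive pieces are separated by at most one skipped loop.

If piece $j$ goes from $u_j$ to $v_j$ in $t_j$ steps, put $E_j=E(u_j,v_j,t_j)$. Let $\mathcal L_j$ be the set of good lengths for $u_j$ if a skipped loop immediately precedes piece $j$, and let $\mathcal L_j=\{0\}$ otherwise. For $J\subseteq\{1,\dots,N\}$ and $j\in J$, let $j^-$ be the preceding element of $J$, or $0$ if there is none, and put
\[
G_j=G_j(J)=\max\{|\mathcal L_i|:j^-<i\le j\}.
\]
Fewer than $q^{19}G_j$ letters of $\xi$ separate piece $j$ from piece $j^-$, or from the start of $\xi$ if $j^-=0$.

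\medskip\noindent\emph{Step 5: no subfamily of pieces is very unlikely.}
We show that for all $J$,
\begin{equation}\label{likely}
\prod_{j\in J}G_j\,\mu(E_j)\ge2^{-q^{1.8}}.
\end{equation}
A union bound over all automata would cost $2q^2$ bits. We therefore enlarge the $E_j$ to sets with shorter descriptions.

A piece inside a component starts at a hub or at the first state of $\gamma$ in a component containing a cycle. There are at most $2K$ such states $u$. For each of them, form the layered graph with nodes $(v,\ell)$, where $\ell\le2q$ and $v\in X_\ell(u)$, and with the edges inherited from the automaton. By \eqref{thin}, it has at most $Kq$ nodes. Put $\varphi(v,\ell)=\lfloor-\log\mu(E(u,v,\ell))\rfloor$. Every edge satisfies
\begin{equation}\label{pot}
\varphi(v',\ell+1)\le\varphi(v,\ell)+1.
\end{equation}
Call a layer \emph{wide} if it has more than $\sqrt q$ nodes. At most $K\sqrt q$ layers are wide. From each wide layer to the next layer, add all edges that satisfy \eqref{pot}, with both labels. The enlarged graph is specified by its nodes, by $\varphi$, and by the edges leaving the layers that are not wide. This takes $O(Kq^{3/2})$ bits.

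Let $E^+(v,\ell)\supseteq E(u,v,\ell)$ be the set of labels of walks from $(u,0)$ to $(v,\ell)$ in the enlarged graph. Suppose that $\mu(E^+)/\mu(E)\le\rho$ throughout some layer. Summing over the nodes of that layer shows that the ratio is at most $q\rho$ in all later layers, up to and including the first wide layer from there on. By \eqref{pot}, it is at most $4q^2\rho$ in the layer after that. So the ratio is everywhere at most
\[
q(4q^2)^{K\sqrt q}\le2^{q^{0.6}}.
\]
This gives sets $E_j^+\supseteq E_j$ with $\mu(E_j^+)\le2^{q^{0.6}}\mu(E_j)$. For a transition between components we take $E_j^+=\Sigma$.

A \emph{test} is an expression $\Sigma^{<D_1}S_1\cdots\Sigma^{<D_m}S_m$ with $m\le3q^{1.1}$. Here the $D_i\le2^{3q^2}$ are powers of two, and each $S_i$ is either $\Sigma$ or a set $E^+(v,\ell)$ from one of at most $2K$ enlarged graphs. A test is specified by $O(K^2q^{3/2})$ bits, so there are at most $2^{q^{1.6}}$ tests. A random word has a prefix in a test with probability at most $\prod_iD_i\mu(S_i)$.

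Our second condition on $\xi$ is that it has no prefix in a test for which this product is below $2^{-2q^{1.6}}$. This holds with high probability. Apply it to the sets $E_j^+$, $j\in J$, with the gaps $q^{19}G_j$ rounded up to powers of two. We get
\[
\prod_{j\in J}G_j\,\mu(E_j)\ge2^{-2q^{1.6}}\bigl(2q^{19}2^{q^{0.6}}\bigr)^{-N},
\]
which implies \eqref{likely}.

If $\gamma$ was truncated in Step 3, shorten its remaining part to fewer than $q\pi\le q^2$ steps, preserving the length modulo $\pi$. Add this as a last piece, increasing $N$ by one, and let $\mathcal L_N$ be the set of good lengths for $s^*$. Since $|\mathcal L_N|\,\mu(E_N)\ge1$, inequality \eqref{likely} still holds.

\medskip\noindent\emph{Step 6: the second moment.}
For $\ell=(\ell_1,\dots,\ell_N)\in\prod_j\mathcal L_j$, let
\[
A_\ell=E(u_1,u_1,\ell_1)\,E_1\cdots E(u_N,u_N,\ell_N)\,E_N\subseteq A.
\]
On infinite words, let $f_\ell$ be the indicator of having a prefix in $A_\ell$, divided by $\mu(A_\ell)$. Let $f$ be the average of the $f_\ell$. Then $\mathbb Ef=1$, so $\mu(A)\ge1/\mathbb Ef^2$ by the Cauchy--Schwarz inequality.

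The vector $\ell$ assigns to each $E_j$ a window of at most $q^2$ positions. Let $\chi_{\ell,j}$ be the indicator that this window holds a word of $E_j$, divided by $\mu(E_j)$. By the definition of good lengths, $f_\ell\le q^{7N}\prod_j\chi_{\ell,j}$.

Given $\ell$ and $\ell'$, let $J$ index the $\ell$-windows that meet some $\ell'$-window, and define $J'$ symmetrically. Each of the remaining factors has mean $1$ and is independent of all the others. By Cauchy--Schwarz,
\[
\mathbb E f_\ell f_{\ell'}
\le q^{14N}\Bigl(\prod_{j\in J}\mu(E_j)^{-1}\prod_{j\in J'}\mu(E_j)^{-1}\Bigr)^{1/2}
\le\frac{q^{14N}}2\Bigl(\prod_{j\in J}\mu(E_j)^{-1}+\prod_{j\in J'}\mu(E_j)^{-1}\Bigr).
\]

Now fix $\ell'$ and a set $J$, and choose $\ell$ uniformly. For each $j\in J$, select an index in $(j^-,j]$ attaining $G_j$. Fix the other coordinates of $\ell$ and reveal the selected ones in order. At its turn, window $j$ has $G_j$ equally likely positions, and at most $2q^2N$ of them meet an $\ell'$-window. So $J$ arises with probability at most $\prod_{j\in J}(2q^2N/G_j)$. By symmetry and \eqref{likely},
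\[
\mathbb Ef^2\le q^{14N}\sum_J\prod_{j\in J}\frac{2q^2N}{G_j\,\mu(E_j)}\le q^{O(N)}\,2^{q^{1.8}}=2^{O(q^{1.8})}.\qedhere
\]
\end{proof}

\begin{df}
A word $x\in\Sigma^n$ is \emph{$q$-rich} if the following holds for every NFA with at most $q$ states: if a factor of $x$ of length at least $n/(2q)$ labels a walk, then every word labels a walk.
\end{df}

\begin{lem}\label{glue}
Suppose that $n\ge2^{30q^2}$, that $x\in\Sigma^n$ is $q$-rich, and that both $x$ and its reversal begin with words having the property of Lemma \ref{prefix}. Then $\sigma_x(q)=O(q^2/\log q)$.
\end{lem}
\begin{proof}
An accepting walk for $x$ in a $q$-state NFA spends at least $n/(2q)$ consecutive steps in some component $C$. Hence every word labels a walk in $C$. Let $\pi$ be the period of $C$, the greatest common divisor of its cycle lengths. By the Wielandt--Schwarz bound \cite{Schwarz}, every state $c\in C$ has a closed walk of each length $\ell\ge q^2$ divisible by $\pi$. Fix the label $z(c,\ell)$ of one such walk.

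Split the accepting walk at a state $s\in C$. Apply Lemma \ref{prefix} to the first part, and to the reversal of the second. We obtain a set $A$ of words leading from the initial state to $s$, and a set $B$ of words leading from $s$ to an accepting state. All these words have length at most $2^{3q^2}\le n^{0.1}$, and $|a|+|b|\equiv n\pmod\pi$ for $a\in A$ and $b\in B$.

Let $S$ be the set of words of length $n-2q^2$ that have a prefix in $A$, have a suffix in $B$, and contain each word $z$ with $1\le|z|\le2q^2$ at most $2n2^{-|z|}$ times. The first two requirements are independent. The third fails with probability at most $e^{-\sqrt n}$, by Chernoff's bound applied to each class of positions modulo $|z|$. Thus
\[
|S|\ge2^{\,n-2q^2-O(q^2/\log q)}.
\]

Write a word of $S$ as $ayb$, with $a\in A$ and $b\in B$ as short as possible. Choose a walk in $C$ labeled $y$, and extend it to a closed walk at $s$ labeled $uyv$, with $|u|,|v|<q$. Then $auyvb$ is accepted. Its length falls short of $n$ by $\ell=2q^2-|u|-|v|$, which is a multiple of $\pi$. Some state $c$ is visited at least $n/(2q)$ times while $y$ is read. Inserting $z(c,\ell)$ at any of these visits gives an accepted word of length $n$.

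From the resulting word we can recover $ayb$, given $|u|$, $|v|$, $c$ and the place of insertion. That place is an occurrence of $z(c,\ell)$, and there are at most $2n2^{-\ell}+O(q^2)\le3n2^{2q-2q^2}$ of these. The number of accepted words of length $n$ is therefore at least
\[
\frac{|S|\cdot n/(2q)}{q^3\cdot3n2^{2q-2q^2}}=2^{\,n-O(q^2/\log q)}.\qedhere
\]
\end{proof}

\subsection{Conclusion}

By the subset construction, if some word labels no walk in an NFA with at most $q$ states, then some word of length less than $2^q$ labels none.

\begin{proof}[Proof of Theorem \ref{main}]
The second case follows from Lemmas \ref{count}, \ref{every} and \ref{counter}.

In the first case, $2^q\le\frac12\log n$. The probability that some factor of $x$ of length $\lceil n^{2/3}\rceil$ misses some word of length $2^q$ is at most
\[
n^{3/2}\bigl(1-n^{-1/2}\bigr)^{n^{2/3}/\log n}=o(1).
\]
So $x$ is $q$-rich with high probability. Also $n\ge2^{30q^2}$ for large $q$. Lemmas \ref{prefix} and \ref{glue} give $\sigma_x(q)=O(q^2/\log q)$, and Lemma \ref{ladder} gives the matching lower bound.
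\end{proof}

\begin{proof}[Proof of Theorem \ref{worst}]
The second statement follows from Lemmas \ref{count} and \ref{every}.

For the first, consider all transition relations on $q$ states in which some word labels no walk. For each, choose such a word of length less than $2^q$, and let $\kappa$ be the concatenation of the chosen words. Then $|\kappa|\le2^{2q^2+q}\le n^{0.1}$.

Take $\xi$ as in Lemma \ref{prefix}. Let $x$ begin with $\xi$, end with the reversal of $\xi$, and have a prefix of $\kappa\kappa\kappa\cdots$ in between. Every factor of length at least $n/(2q)$ contains $\kappa$, so $x$ is $q$-rich, and Lemma \ref{glue} applies.
\end{proof}

\end{document}
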